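# Minimax rates for local Fréchet regression with toroidal predictors and the gain from a lower curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the convergence rate of Im and Jeon (2026a) for regression of a metric-space-valued response on a predictor in the $d$-dimensional torus. That rate deteriorates as an entropy exponent $\alpha\in(0,1]$ of the response space decreases. We show that a lower curvature bound on the response space allows $\alpha$ to be replaced by $\min\{1,\alpha+1/2\}$. If the conditional density of the response is also bounded away from zero, an estimator with two bandwidths replaces it by $\min\{1,\alpha+1/2+d/4\}$, which equals one whenever $d\ge2$. Both statements are cases of one theorem for totally bounded metric spaces. We prove a matching minimax lower bound for all values of its parameters.

## 1 Introduction

Distributions, shapes and networks are often recorded together with periodic covariates, such as a direction or a time of day. Fréchet regression (Petersen and Müller, 2019) describes such a response through the minimizer of its conditional expected squared distance. Many response spaces are infinite-dimensional, so it matters how much their size slows down estimation.

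Building on Im et al. (2025), Im and Jeon (2026a, Theorem 3.2) proved that local constant and local linear estimators on the torus $\mathbb T^d$ have pointwise error
$$
O\big(\|\mathbf h\|_2^{2/(\beta-1)}\big)+O_{\mathbb P}\big((nh_1\cdots h_d)^{-1/(2(\beta-\alpha))}\big). \tag{1.1}
$$
Here $\beta>1$ is the growth exponent of the Fréchet function and $\alpha\in(0,1]$ is an entropy exponent, with $\alpha=1$ in finite dimension. The best bandwidths turn (1.1) into
$$
n^{-1/\nu(\alpha)},\qquad \nu(\alpha):=2(\beta-\alpha)+d(\beta-1)/2. \tag{1.2}
$$

Uniform rates for other predictor spaces were then obtained by Im and Jeon (2026b) and Im (2026). The latter paper also removed the entropy condition for univariate Wasserstein responses. Schötz (2022) treated higher smoothness under an entropy condition. Rates free of entropy are known under an upper curvature bound (Schötz, 2026), and under a quadruple inequality combined with quadratic growth of every weighted empirical criterion (Im and Kurisu, 2026). For curvature bounded below, the closest results concern means without predictors. Ahidar-Coutrix et al. (2020) gave entropy-dependent rates, and Le Gouic et al. (2023) gave dimension-free rates when geodesics from the mean to the data are sufficiently extendible.

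We assume none of these additional properties. Our main theorem gives the rate
$$
\delta_n:=n^{-1/\nu(\alpha_*)},\qquad \alpha_*:=\min\Big\{1,\ \alpha+\frac\gamma2+\frac{d\gamma\kappa}4\Big\}, \tag{1.3}
$$
and we show that this rate is minimax. The exponent $\gamma\in[0,1]$ measures how well squared distances can be linearized on average. The exponent $\kappa\in[0,1]$ measures the overlap between the conditional and marginal laws of the response. The values $\gamma=\kappa=0$ are always available, and they recover (1.2) under fewer assumptions. We prove that $\gamma=1$ holds for every distribution on every compact geodesic space with curvature bounded below. On all such spaces, (1.3) is therefore polynomially faster than (1.2) as soon as $\alpha<1$.

Section 2 describes the setting and the estimator, and Section 3 states the results. The proofs are collected in the Supplementary Material.

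## 2 Problem setting and estimator

### 2.1 Problem setting

Let $(\mathbb M,\rho)$ be a totally bounded metric space, scaled to have diameter at most one. We write $B(y,r)$ for an open ball and $\mathcal N(r,S)$ for the least number of open $r$-balls that cover $S$. We observe $n$ independent copies of $(\mathbf X,Y)\in\mathbb T^d\times\mathbb M$.

Fix $\mathbf x\in\mathbb T^d$, and let $\Theta\in[-\pi,\pi)^d$ be the vector of signed angles from $\mathbf x$ to $\mathbf X$. Let $Q$ be the law of $Y$. We suppose that $(\Theta,Y)$ has a density $q(\theta,w)$ with respect to $\mathrm d\theta\,Q(\mathrm dw)$. In the notation of Im and Jeon (2026a), $q$ is the product $f\cdot g_w$. Writing $Qg$ for $\int g\,\mathrm dQ$, we put
$$
q_0:=q(0,\cdot),\qquad f_0:=Qq_0,\qquad \mathrm dP:=f_0^{-1}q_0\,\mathrm dQ .
$$
Thus $P$ is the conditional law of $Y$ at $\mathbf x$. The target $m$ is the minimizer of $M(y):=P\rho^2(\cdot,y)$. We also define
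$$
\Delta_{y,z}(w):=\rho^2(w,y)-\rho^2(w,z),\qquad\text{so that}\quad |\Delta_{y,z}|\le\min\{1,2\rho(y,z)\}.
$$

Curvature bounds are meant in the sense of Alexandrov (Alexander et al., 2024). The following spaces are compact and geodesic, with curvature bounded below.

**Example 2.1.** Compact connected Riemannian manifolds and compact convex subsets of Hilbert spaces are of this kind. The latter include the graph Laplacians and the univariate Wasserstein space considered by Im and Jeon (2026a).

**Example 2.2.** Take the unit Sobolev ball of order $k>1/2$ in $L^2(\mathbb S^1)$, and identify curves that differ by a phase shift. This quotient of a convex set by a compact group of isometries has nonnegative curvature. It inherits the Sobolev bound $\log\mathcal N(r,\mathbb M)\le Cr^{-1/k}$.

**Example 2.3.** The 2-Wasserstein space over $[0,1]^k$ has nonnegative curvature (Sturm, 2006). For $k\ge2$ it satisfies $\log\mathcal N(r,\mathbb M)\le Cr^{-k}$. To see this, let $\chi:[0,1]\to[0,1]^k$ be a surjective $1/k$-Hölder curve. Every measure on the cube is the law of $\chi(F(U))$, with $U$ uniform and $F:[0,1]\to[0,1]$ nondecreasing. Rounding to a grid of step $1/N$ approximates $F$ within $2/N$ in $L^1$ by one of at most $4^N$ step functions. By Jensen's inequality, the resulting Wasserstein error is $O(N^{-1/k})$.

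### 2.2 Two-bandwidth criterion

The construction uses the exponents in (1.3), a constant $A\ge2$ from the conditions of Section 3, and a tuning constant $c\in(0,1]$. With $\delta=\delta_n$, set
$$
h^2:=c\,\delta^{\beta-1},\qquad b^2:=c\,\delta^{\beta-1-\gamma\kappa},\qquad \eta:=\delta^{\beta-\gamma}. \tag{2.1}
$$
Let $K_s(\theta):=(2s)^{-d}\mathbf 1\{\|\theta\|_\infty\le s\}$. Let $\mathcal G$ be a maximal subset of $\mathbb M$ whose points are at mutual distance at least $\eta$. This set is finite.

Consider a batch $(\Theta_i,Y_i)_{i\le N}$ and an anchor $a\in\mathcal G$. For each integer $k\ge0$, solve
$$
V_k:=\min\ \max_{y\in\mathcal G:\,\rho(y,a)\le2^k\delta}\ \frac1N\sum_{i=1}^N\big|\Delta_{y,a}(Y_i)-\langle\xi_i^k,v_y^k\rangle\big| \tag{2.2}
$$
over vectors in $\mathbb R^N$ with $\|\xi_i^k\|\le1$ and $\|v_y^k\|\le A\rho(y,a)$. The objective is continuous and the feasible set is compact. We fix a measurable solution that depends on the batch only through its responses.

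Let $k(y)$ be the least $k\ge0$ with $\rho(y,a)\le2^k\delta$. Our criterion is
$$
\hat M_a(y):=\frac1N\sum_{i=1}^N\Big[K_b(\Theta_i)\Delta_{y,a}(Y_i)+\{K_h(\Theta_i)-K_b(\Theta_i)\}\big\langle\xi_i^{k(y)},v_y^{k(y)}\big\rangle\Big]. \tag{2.3}
$$
It smooths the fitted linear part with the small bandwidth $h$, and the residual with the large bandwidth $b$. The stochastic error of the linear part does not depend on entropy. That of the residual does, but the residual is small and so tolerates more smoothing.

### 2.3 The estimator

Let $J:=\lceil\log_2(1/\delta)\rceil$. Take disjoint batches $I_1,\dots,I_J$ of sizes $|I_j|=\lfloor n/(2j^2)\rfloor$, and start from any $a_{J+1}\in\mathcal G$. For $j=J,\dots,1$, let $a_j$ minimize over $\mathcal G$ the criterion $\hat M_{a_{j+1}}$ computed from $I_j$. Ties are broken by a fixed order. The estimator is $\hat m:=a_1$.

**Remark 2.1.** If $\gamma\kappa=0$, then $b=h$ and $\hat m$ is a local constant estimator restricted to $\mathcal G$. In general, the device of correcting a criterion by a linear term at an anchor comes from distributed optimization (Shamir et al., 2014; Jordan et al., 2019). Problem (2.2) combines a max-norm factorization (Srebro and Shraibman, 2005) with the absolute residuals of robust principal component analysis (Candès et al., 2011).

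## 3 Asymptotic theory

### 3.1 Conditions and linearization

We begin with three conditions that follow from the assumptions behind (1.1).

**Condition D.** We have $f_0\ge1/A$ and $q_0\le A$. For all $w$ and $\|\theta\|_\infty\le1$,
$$|q(\theta,w)+q(-\theta,w)-2q_0(w)|\le A\|\theta\|_2^2 .$$

**Condition G.** For all $y\in\mathbb M$, $M(y)-M(m)\ge\rho(y,m)^\beta/A$.

**Condition E.** Whenever $\rho(y,m)\le1/A$ and $0<r\le1/A$, we have $\log\mathcal N(r/2,B(y,r))\le Ar^{2\alpha-2}$.

For large $A$, Condition D follows by Taylor expansion from Conditions D1, D4 and D5 of Im and Jeon (2026a). Condition G follows from the parts of their M1 and M2 that concern $M$ itself. Condition E follows from their M3, because the integrand in M3 is monotone. We require nothing of smoothed or empirical minimizers.

The next two conditions define $\kappa$ and $\gamma$.

**Condition O.** For every Borel set $S$, $Q(S)\le A\,P(S)^\kappa$, where $0^0:=1$.

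This always holds with $\kappa=0$. It holds with $\kappa=1$ if $\mathrm dP/\mathrm dQ\ge1/A$.

**Condition T.** There is a Borel map $\phi:\mathbb M\to\ell^2$ with $\|\phi\|\le1$ and $P\phi=0$ that has the following property. For all $y,z\in\mathbb M$, there is $v_{y,z}\in\ell^2$ with $\|v_{y,z}\|\le A\rho(y,z)$ such that $R_{y,z}:=\Delta_{y,z}-\langle\phi,v_{y,z}\rangle$ satisfies
$$
P|R_{y,z}|\le A\,\rho(y,z)\,\{\rho(y,m)+\rho(z,m)\}^\gamma .
$$

Taking $\phi=0$ shows that this always holds with $\gamma=0$. The estimator does not use $\phi$. A lower curvature bound gives $\gamma=1$, with no assumption on dimension, cut loci or the distribution.

**Theorem 3.1.** *Let $\mathbb M$ be a compact geodesic space with curvature at least $-\zeta^2$, where $\zeta>0$. Put $\Lambda:=3\zeta\coth(3\zeta)$. For every Borel probability measure $P$ and every minimizer $m$ of $M$, Condition T holds with $\gamma=1$ and $A=14\Lambda$. Moreover, $M(y)-M(m)\le\Lambda\rho^2(y,m)$ for all $y$.*

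By the last assertion, Condition G forces $\beta\ge2$ on any such space with more than one point.

### 3.2 Rate of convergence

We call the exponents *admissible* if
$$
\alpha\le1,\qquad\beta>1,\qquad0\le\gamma\le\min\{1,\beta-1\},\qquad0\le\kappa\le1,
$$
and either $\alpha>0$ or $\beta=1+\gamma$. Let $\mathcal P(\mathbb M,A)$ be the set of laws of $(\mathbf X,Y)$ that satisfy Conditions D, G, E, O and T.

**Theorem 3.2.** *Let the exponents be admissible, and let $\delta_n$ be given by (1.3). There is $c_0=c_0(A,d,\beta)>0$ with the following property. For each $c\in(0,c_0]$, there are constants $C$ and $n_0$ such that*
$$
\sup_{\mathcal P(\mathbb M,A)}\mathbb P\{\rho(\hat m,m)>t\delta_n\}\le C\exp\big(-t^{(\beta-1)/8}\big)\qquad\text{for all }t>0,\ n\ge n_0 .
$$
*If $\beta>1+\gamma\kappa$, every $c\in(0,1]$ is allowed.*

In particular, the error is of order $\delta_n$ in probability and in every moment. Theorems 3.1 and 3.2 together give the following.

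**Corollary 3.1.** *Let $\mathbb M$ be compact and geodesic, with curvature bounded below and more than one point. Assume Conditions D, G, E and O, with $\alpha\in(0,1]$ or with $\beta=2$ and $\alpha\le1$. Then the rate $n^{-1/\nu(\alpha_*)}$ is attained with*
$$\alpha_*=\min\{1,\ \alpha+1/2+d\kappa/4\}.$$
*It equals the finite-dimensional rate $n^{-2/((d+4)(\beta-1))}$ if $\alpha\ge1/2$. The same is true for every $\alpha>0$ if $\kappa=1$ and $d\ge2$.*

For $d=\beta=2$, the rates compare as follows.

| Response space | Rate (1.2) | Corollary 3.1, $\kappa=0$ | Corollary 3.1, $\kappa=1$ |
|---|---|---|---|
| Any, with $0<\alpha\le1$ | $n^{-1/(5-2\alpha)}$ | $n^{-1/\max\{3,\,4-2\alpha\}}$ | $n^{-1/3}$ |
| Example 2.2, $k=1$ ($\alpha=1/2$) | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Example 2.3, $k=2$ ($\alpha=0$) | not covered | $n^{-1/4}$ | $n^{-1/3}$ |

For general $d$ and $k$ in Example 2.3, quadratic growth and $\kappa=1$ give the rate $n^{-2/(d+4)}+n^{-1/(k+1)}$. The dimensions of the predictor and the response thus appear in separate terms.

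### 3.3 Optimality

**Theorem 3.3.** *(i) For every $d$ and all admissible exponents, there are a compact metric space $\mathbb M$ and constants $A,c'>0$ such that, for all large $n$,*
$$
\inf_{\check m}\ \sup_{\mathcal P(\mathbb M,A)}\mathbb P\{\rho(\check m,m)\ge c'\delta_n\}\ge1/3 . \tag{3.1}
$$
*The infimum is over all estimators.*

*(ii) Let $\beta=2$, $\gamma=1$ and $\alpha_*=1$. Let $\mathbb M$ be any compact geodesic space of nonnegative curvature, with more than one point, in which the bound of Condition E holds at every center. Then (3.1) holds for this space, for all large $A$ and some $c'>0$.*

Part (i) shows that no term in $\alpha_*$ can be enlarged. With $\gamma=0$, it also shows that Conditions D, G, E and O alone do not permit a rate faster than (1.2).

Im and Jeon (2026a) additionally impose growth on the smoothed population criteria for all small bandwidths. This is a real restriction. For $\beta<2$, it improves (1.1) with no change of hypotheses or estimators.

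**Proposition 3.1.** *Assume the conditions of Theorem 3.2 of Im and Jeon (2026a) with $\beta<2$. For all small $\mathbf h$, the minimizers of their population local constant and local linear criteria equal $m$. Hence the first term of (1.1), which bounds the distance of these minimizers from $m$, can be deleted.*

Our results have two limitations. The spaces in Theorem 3.3(i) are not geodesic, so when $\alpha_*<1$ we do not claim that Corollary 3.1 is optimal among spaces with curvature bounded below. Also, $\hat m$ requires the exponents, the constant $A$ and a search over a net. We do not address adaptation or computation.

# Supplementary Material

Parts A, B and C prove the linearization theorem, the upper bound and the results of Section 3.3, in that order.

## A Proof of Theorem 3.1

Let $\mathbb H$ be the hyperbolic plane of curvature $-\zeta^2$. We use three known facts about complete geodesic spaces with curvature at least $-\zeta^2$. None requires finite dimension.

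**(F1) Hinge comparison** (Alexander et al., 2024, Chapter 8). Two shortest paths from a common point form an angle, which is the limit of their comparison angles. The distance between their endpoints is at most the corresponding distance for the hinge in $\mathbb H$ with the same lengths and angle.

**(F2) Lang–Schroeder inequality** (Lang and Schroeder, 1997, Proposition 3.2). If finitely many shortest paths from one point have mutual angles $\omega_{ij}$, then $\sum_{i,j}t_it_j\cos\omega_{ij}\ge0$ for all $t_i\ge0$.

**(F3) Existence and comparison of radial curves** (Alexander et al., 2024, Chapter 16; the construction is due to Perelman and Petrunin). For $y\ne z$, there is a curve $\sigma:[\rho(z,y),\infty)\to\mathbb M$ starting at $y$ such that $\rho(z,\sigma(r))\le r$ and
$$\rho(w,\sigma(r))\le\rho_{\mathbb H}(\bar w,\bar\sigma(r))\qquad\text{for all }w\in\mathbb M.$$
Here $\bar z\bar y\bar w$ is a comparison triangle in $\mathbb H$, and $\bar\sigma$ is the unit-speed ray from $\bar z$ through $\bar y$.

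Along a unit-speed geodesic of $\mathbb H$, the squared distance $G$ to a fixed point satisfies
$$
0\le G''\le2\Lambda\qquad\text{wherever }G\le9. \tag{A.1}
$$

### A.1 Lemmas for the proof of Theorem 3.1

The first lemma is a form of the flatness of the tangent cone at a barycenter (Ohta, 2012; Yokota, 2012; Le Gouic et al., 2023). We include a direct proof.

**Lemma A.1.** *There are a Borel map $\phi:\mathbb M\to\ell^2$ with $\|\phi\|\le1$ and $P\phi=0$, and vectors $v_y$ with $\|v_y\|\le2\rho(y,m)$, such that for all $y$,*
$$
P|\Delta_{y,m}-\langle\phi,v_y\rangle|\le2\Lambda\rho^2(y,m),\qquad M(y)-M(m)\le\Lambda\rho^2(y,m).
$$

*Proof.* The constant-speed shortest paths $[0,1]\to\mathbb M$ starting at $m$ form a compact set, and the endpoint map is continuous and onto. We may therefore choose a path $\sigma_w$ from $m$ to $w$ that is Borel in $w$. Define
$$
\Gamma(w,y):=\frac12\lim_{t\downarrow0}\big\{\rho^2(m,w)+\rho^2(m,y)-t^{-2}\rho^2(\sigma_w(t),\sigma_y(t))\big\}.
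$$
This equals $\rho(m,w)\rho(m,y)$ times the cosine of the angle between $\sigma_w$ and $\sigma_y$. So $\Gamma$ is Borel, symmetric and bounded by one in absolute value. By (F1) and (A.1),
$$
\Delta_{\sigma_y(t),m}(w)\le-2t\,\Gamma(w,y)+\Lambda t^2\rho^2(m,y). \tag{A.2}
$$
Since $m$ minimizes $M$, integrating and letting $t\downarrow0$ gives $P\Gamma(\cdot,y)\le0$ for all $y$.

Apply (F2) to an independent sample from a probability measure $\mu$, take expectations, and let the sample size grow. After rescaling, this gives
$$
\iint\Gamma\,\mathrm d\mu\,\mathrm d\mu\ge0\qquad\text{for every finite measure }\mu\ge0. \tag{A.3}
$$
Hence $\iint\Gamma\,\mathrm dP\,\mathrm dP=0$. Taking $\mu=P+t\delta_y$, with $\delta_y$ a point mass and $t\downarrow0$, now gives $P\Gamma(\cdot,y)=0$ for every $y$.

For bounded Borel $\psi$, put $\mathcal E(\psi):=\iint\Gamma(w,w')\psi(w)\psi(w')\,\mathrm dP\,\mathrm dP$. Apply (A.3) to $\mu=(\|\psi\|_\infty\pm\psi)P+t\delta_y$ with $t\ge0$. The terms containing $\|\psi\|_\infty$ vanish, which leaves
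$$\mathcal E(\psi)\pm2tP[\psi\Gamma(\cdot,y)]+t^2\rho^2(m,y)\ge0 .$$
Consequently
$$
\mathcal E(\psi)\ge0,\qquad|P[\psi\Gamma(\cdot,y)]|\le\rho(m,y)\,\mathcal E(\psi)^{1/2}. \tag{A.4}
$$

Thus $\Gamma$ defines a positive Hilbert–Schmidt operator on $L^2(P)$. Let $(\mu_j,e_j)$ be its eigenpairs and set $\phi:=(\sqrt{\mu_j}\,e_j)_j$. For a finitely supported rational vector $v$ with $\|v\|\le1$,
$$|P[\psi\langle\phi,v\rangle]|\le\mathcal E(\psi)^{1/2}\le P|\psi| .$$
So $|\langle\phi,v\rangle|\le1$ almost surely. There are countably many such $v$, so $\|\phi\|\le1$ outside a $P$-null set, on which we redefine $\phi=0$. We have $\|P[\psi\phi]\|^2=\mathcal E(\psi)$, and in particular $P\phi=0$.

By (A.4), the map $P[\psi\phi]\mapsto-2P[\psi\Gamma(\cdot,y)]$ is a well-defined linear functional of norm at most $2\rho(m,y)$. Let $v_y$ represent it. Then $\langle\phi,v_y\rangle=-2\Gamma(\cdot,y)$ almost surely. By (A.2) with $t=1$, the function
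$$\Lambda\rho^2(m,y)+\langle\phi,v_y\rangle-\Delta_{y,m}$$
is almost surely nonnegative. Its mean is $\Lambda\rho^2(m,y)-\{M(y)-M(m)\}$, which is at most $\Lambda\rho^2(m,y)$. Both assertions follow. ∎

Condition T also concerns pairs that are much closer to each other than to $m$. We reach those pairs by extrapolation.

**Lemma A.2.** *Let $0<u=\rho(y,z)\le r\le2$. There is $y'$ with $\rho(z,y')\le r$ such that $\Delta_{y',z}\le(r/u)\Delta_{y,z}+\Lambda r^2$ on $\mathbb M$.*

*Proof.* Take $y'=\sigma(r)$ in (F3). Fix $w$ and let $G(s):=\rho_{\mathbb H}^2(\bar w,\bar\sigma(s))$. Then $G(0)=\rho^2(w,z)$, $G(u)=\rho^2(w,y)$, and $G\le9$ on $[0,r]$. By (A.1),
$$
\rho^2(w,y')\le G(r)\le G(0)+rG'(0)+\Lambda r^2,\qquad G'(0)\le\{G(u)-G(0)\}/u .\qquad∎
$$

### A.2 Proof of Theorem 3.1

Let $y\ne z$, $u:=\rho(y,z)$ and $r:=\rho(y,m)+\rho(z,m)$. Take $y'$ from Lemma A.2, and take $z'$ from the same lemma with $y$ and $z$ exchanged. Then
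$$
L:=\frac ur(\Delta_{y',z}-\Lambda r^2)\ \le\ \Delta_{y,z}\ \le\ \frac ur(\Delta_{y,z'}+\Lambda r^2)=:U .
$$
Since $M(y'),M(z')\ge M(m)$, Lemma A.1 gives
$$
P(U-L)\le\frac ur\{M(y)+M(z)-2M(m)+2\Lambda r^2\}\le3\Lambda ur .
$$
Put $v_{y,z}:=(u/r)(v_{y'}-v_z)$. We have $\rho(y',m)\le2r$ and $\rho(z,m)\le r$. Lemma A.1 therefore gives $\|v_{y,z}\|\le6u$ and
$$P|L-\langle\phi,v_{y,z}\rangle|\le(u/r)(1+8+2)\Lambda r^2 .$$
Hence $P|R_{y,z}|\le14\Lambda ur$. ∎

## B Proof of Theorem 3.2

Constants $C$ may depend on $A$, $c$, $d$, $\mathbb M$ and the exponents, but not on $n$ or the law. Let $p:=2-2\alpha\ge0$. By (1.3) and (2.1), we have $h\le b\le1$, $\eta\le\delta$, and
$$
nh^d\ge c^{d/2}\delta^{-(2\beta-2)},\qquad nb^d\ge c^{d/2}\delta^{-(2\beta-2+p-\gamma)}. \tag{B.1}
$$
Admissibility ensures that $p<2$ or $\eta=\delta$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $U_1,\dots,U_N$ are independent and centered, with $\|U_i\|\le B$ and $\mathbb E\|U_i\|^2\le\sigma^2$, then
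$$
\mathbb P\Big\{\Big\|\frac1N\sum_iU_i\Big\|>\sigma\sqrt{2s/N}+Bs/N\Big\}\le2e^{-s}. \tag{B.2}
$$

For $s\in\{h,b\}$, put $q_s(w):=\int K_s(\theta)q(\theta,w)\,\mathrm d\theta$, the conditional mean of $K_s(\Theta)$ given $Y=w$. Condition D gives
$$
|q_s-q_0|\le Ads^2,\qquad\mathbb E[K_s^2(\Theta)\mid Y]\le s^{-d}\{q_0(Y)+Ads^2\}. \tag{B.3}
$$
The unobserved weight $W:=K_b(\Theta)-q_b(Y)+q_0(Y)$ therefore satisfies $\mathbb E|W|\le C$ and
$$
\mathbb E[W\mid Y]=q_0(Y),\qquad|W|\le Cb^{-d},\qquad\mathbb E[W^2\mid Y]\le Cb^{-d}\{q_0(Y)+b^2\}. \tag{B.4}
$$

### B.1 Lemmas for the proof of Theorem 3.2

Throughout this subsection,
$$\tau\ge1,\qquad r:=\tau\delta\le2,\qquad\lambda=\lambda(\tau):=\tau^{(\beta-1)/8}.$$
The batch has size $N\ge n/\lambda$, and the anchor $a\in\mathcal G$ is fixed with $\rho(a,m)\le r$. Constants do not depend on $\tau$, $N$ or $a$. We write $\mathbb E_N$ for the batch average and set
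$$Z(y):=(\mathbb E_N-\mathbb E)[W\Delta_{y,a}(Y)].$$

If $B$ and $\sigma^2$ in (B.2) are both at most $Ch^{-d}$, then (B.1) shows that, with probability at least $1-2e^{-2\lambda}$,
$$
\Big\|\frac1N\sum_iU_i\Big\|\le C\lambda^2\delta^{\beta-1}=C\lambda^{-6}r^{\beta-1}. \tag{B.5}
$$

**Lemma B.1.** *Suppose that $r\le1/(12A)$, and let $S:=\mathcal G\cap B(m,6r)$. With probability at least $1-Ce^{-\lambda}$, all $y\in S$ satisfy*
$$
|Z(y)|\le C\lambda^{-1}r^\beta,\qquad b^2\,\mathbb E_N|R_{y,a}(Y)|\le168A^2b^2r^{1+\gamma\kappa}+C\lambda^{-1}r^\beta .
$$

*Proof. Step 1: moments of the remainders.* Let $y,z\in S$ and $u:=\rho(y,z)$. Condition T gives $|R_{y,z}|\le2Au$ and $P|R_{y,z}|\le12Aur^\gamma$. By Condition O and Jensen's inequality,
$$
Q|R_{y,z}|\le A\int_0^{2Au}P(|R_{y,z}|>t)^\kappa\,\mathrm dt\le12A^2ur^{\gamma\kappa}. \tag{B.6}
$$
Since $\delta\le r\le1$, we have $b^2r^{\gamma\kappa}\le r^{\beta-1}\le r^\gamma$. So (B.4) yields
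$$
\mathbb E[W^2R_{y,z}^2(Y)]\le Cb^{-d}u\,\{P|R_{y,z}|+b^2Q|R_{y,z}|\}\le Cb^{-d}u^2r^\gamma. \tag{B.7}
$$

*Step 2: nets.* Put $u_k:=12r2^{-k}$. Apply Condition E repeatedly, starting from $B(m,6r)$ and discarding balls that miss it. All retained centers lie within $12r\le1/A$ of $m$. After $k$ rounds, $B(m,6r)$ is covered by at most $\exp(Aku_k^{-p})$ balls of radius $u_k/2$. Form $S_k$ by choosing one point of $S$ from each ball that meets $S$, and let $S_0:=\{a\}$.

Every point of $S$ is within $u_k$ of $S_k$. Let $k^*$ be the first index with $u_{k^*}\le\eta$. Then $S_{k^*}=S$ and $u_{k^*}>\eta/2$.

For $1\le k\le k^*$, put $s_k:=\log|S_k|+k+\lambda$ and $e_k:=s_k/(Nb^d)$. By (B.1),
$$
e_k\le C\lambda^2k(\delta/u_k)^p\,\delta^{2\beta-2-\gamma}. \tag{B.8}
$$
We have $k^*\le C\lambda\{1+\log(\delta/\eta)\}$ and $\delta/u_k\le2\delta/\eta$. Because $p<2$ or $\eta=\delta$, it follows that $k(\delta/u_k)^p\le C\lambda(\delta/\eta)^2$. Substituting $\eta=\delta^{\beta-\gamma}$ into (B.8) gives
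$$
e_k\le C\lambda^3\delta^\gamma\le C\lambda^3r^\gamma. \tag{B.9}
$$
We also have
$$
\sum_{k\le k^*}u_k\sqrt k\,(\delta/u_k)^{p/2}\le Cr. \tag{B.10}
$$
For $p<2$ this follows from $\delta/u_k\le2^k$. For $\eta=\delta$ it follows from $\delta/u_k\le2$.

*Step 3: chaining.* Link each point of $S_k$ to a point of $S_{k-1}$ within distance $2u_k$. Each $y\in S$ then has a chain $y=y_{k^*},\dots,y_0=a$, and
$$
\Delta_{y,a}=\langle\phi,v\rangle+\sum_{k=1}^{k^*}R_{y_k,y_{k-1}}\qquad\text{for some }v\text{ with }\|v\|\le24Ar .
$$
By (B.5) applied to the centered vectors $W\phi(Y)$, the first term contributes at most $C\lambda^{-6}r^\beta$ to $|Z(y)|$, simultaneously for all $y$.

There are at most $|S_k|$ links at level $k$. Apply (B.2) to each of them with $s=s_k$, using (B.7). Outside an event of probability $2e^{-\lambda}\sum_ke^{-k}$, the remainders contribute at most
$$
C\sum_{k\le k^*}u_k\big(r^{\gamma/2}\sqrt{e_k}+e_k\big)\le C\lambda^{3/2}r^{\gamma/2}\sum_{k\le k^*}u_k\sqrt{e_k}\le C\lambda^{5/2}r^{1+\gamma/2}\delta^{\beta-1-\gamma/2}.
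$$
The first inequality uses (B.9), and the second uses (B.8) and (B.10). Since $\beta-1-\gamma/2\ge(\beta-1)/2$, the right side is at most $C\lambda^{-3/2}r^\beta$. This proves the first assertion.

*Step 4: empirical remainders.* Apply (B.2) with $s=s_{k^*}$ to each function $|R_{y,a}|$, $y\in S$. These functions are bounded by $14Ar$. With probability at least $1-2e^{-\lambda}$, all $y\in S$ satisfy
$$
\mathbb E_N|R_{y,a}(Y)|\le2Q|R_{y,a}|+Crs_{k^*}/N\le168A^2r^{1+\gamma\kappa}+C\lambda^3r\delta^\gamma,
$$
by (B.6) and (B.9). Finally, $b^2\delta^\gamma r\le\delta^{\beta-1}r=\lambda^{-8}r^\beta$. ∎

**Lemma B.2.** *Let $C_1:=168A^3d$. For each $\varepsilon>0$, there are $\tau_0$ and $C_\varepsilon$ such that the following holds for $\tau\ge\tau_0$. With probability at least $1-C_\varepsilon e^{-\lambda}$, every $y\in\mathcal G$ with $\rho(y,m)\le r$ satisfies*
$$
\big|\hat M_a(y)-f_0\{M(y)-M(a)\}\big|\le\varepsilon r^\beta+C_1b^2r^{1+\gamma\kappa}.
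$$

*Proof.* Write $k=k(y)$ and $\ell_i:=\langle\xi_i^k,v_y^k\rangle$. Define
$$
\Xi_k:=\frac1N\sum_i\{K_h(\Theta_i)-q_h(Y_i)-K_b(\Theta_i)+q_b(Y_i)\}\,\xi_i^k .
$$
By (B.4), $\mathbb E[W\Delta_{y,a}(Y)]=f_0\{M(y)-M(a)\}$. Expanding (2.3) shows that the difference to be bounded equals
$$
Z(y)+\langle\Xi_k,v_y^k\rangle+\frac1N\sum_i(q_h-q_0)(Y_i)\,\ell_i+\frac1N\sum_i(q_b-q_0)(Y_i)\{\Delta_{y,a}(Y_i)-\ell_i\}.
$$

Condition on the responses in the batch. The vectors $\xi_i^k$ are then fixed, and the summands of $\Xi_k$ are independent and centered. By (B.3), the bound (B.5) applies to $\Xi_k$. Only indices $k\le\lceil\log_2(2\tau)\rceil$ occur, and there are at most $C\lambda$ of them. Also $\|v_y^k\|\le2Ar$ and $h^2r\le\lambda^{-8}r^\beta$. Hence, with probability at least $1-Ce^{-\lambda}$, the absolute difference is at most
$$
|Z(y)|+Adb^2V_{k(y)}+C\lambda^{-6}r^\beta \tag{B.11}
$$
for all the points $y$ considered.

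Suppose that $r\le1/(12A)$. As $2^{k(y)}\delta\le4r$, every point entering $V_{k(y)}$ belongs to the set $S$ of Lemma B.1. Project the vectors $v_{z,a}$ onto the span of $\phi(Y_1),\dots,\phi(Y_N)$. Together with the $\phi(Y_i)$, they form a feasible point of (2.2). Thus
$$V_{k(y)}\le\max_{z\in S}\mathbb E_N|R_{z,a}(Y)|,$$
and Lemma B.1 gives the claim for large $\tau_0$.

Suppose instead that $r>1/(12A)$. Choosing zero vectors in (2.2) gives $V_k\le1\le144A^2r^{1+\gamma\kappa}$. To bound $Z$, fix a finite $u$-net of $\mathbb M$. Apply (B.5) to the centered versions of $|W|$ and of $W\Delta_{z,a}(Y)$, for each net point $z$. Since
$$|Z(y)-Z(z)|\le2\rho(y,z)(\mathbb E_N|W|+\mathbb E|W|),$$
we obtain $\sup_y|Z(y)|\le C(u+\lambda^{-6})$ outside an event of probability $2\{1+\mathcal N(u,\mathbb M)\}e^{-2\lambda}$. Choose $u$ small and then $\tau_0$ large. The claim follows from (B.11). ∎

### B.2 Proof of Theorem 3.2

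Let $\varepsilon:=2^{-\beta}/(8A^2)$ and $c_0:=\varepsilon/C_1$. For $r\ge\delta$,
$$C_1b^2r^{1+\gamma\kappa}=C_1c\,(r/\delta)^{-(\beta-1-\gamma\kappa)}r^\beta .$$
This is at most $\varepsilon r^\beta$ if $c\le c_0$. It is also at most $\varepsilon r^\beta$ if $\beta>1+\gamma\kappa$ and $r/\delta$ is large. After enlarging $\tau_0$, the bound of Lemma B.2 is therefore at most $2\varepsilon r^\beta$. We also take $\tau_0^\beta>2A^2$.

Choose $m'\in\mathcal G$ with $\rho(m',m)<\eta$. Since $P\phi=0$ and $(\beta-\gamma)(1+\gamma)\ge\beta$, Condition T gives
$$M(m')-M(m)\le A\eta^{1+\gamma}\le A\delta^\beta .$$

We first analyze one step by peeling, as in van der Vaart and Wellner (1996). Let $\tau\ge\tau_0$, $\rho(a,m)\le2\tau\delta$ and $N\ge n/\lambda(\tau)$. Let $a'$ minimize $\hat M_a$ over $\mathcal G$.

If $\rho(a',m)>\tau\delta$, then $r/2<\rho(a',m)\le r$ for some $r=2^l\tau\delta\le2$ with $l\ge1$. On the event of Lemma B.2 for this radius, Condition G and $\hat M_a(a')\le\hat M_a(m')$ imply
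$$
A^{-2}(r/2)^\beta-\delta^\beta\le f_0\{M(a')-M(m')\}\le4\varepsilon r^\beta=\tfrac12A^{-2}(r/2)^\beta .
$$
This forces $\tau^\beta\le2A^2$, a contradiction. Hence
$$
\mathbb P\{\rho(a',m)>\tau\delta\}\le C\sum_{l\ge1}e^{-\lambda(2^l\tau)}. \tag{B.12}
$$

For large $n$, we have $|I_j|\ge n/(4j^2)$ for all $j\le J$. Choose $t_0\ge\tau_0$ such that $\lambda(2^{j-1}t_0)\ge4j^2$ for all $j\ge1$, and let $t\ge t_0$. The starting point satisfies $\rho(a_{J+1},m)\le1\le2^Jt\delta$.

The anchor $a_{j+1}$ is independent of the batch $I_j$. On the event $\rho(a_{j+1},m)\le2^jt\delta$, we may therefore apply (B.12) conditionally with $\tau=2^{j-1}t$. Summing over the steps gives
$$
\mathbb P\{\rho(\hat m,m)>t\delta\}\le C\sum_{j,l\ge1}\exp\{-\lambda(2^{j+l-1})\lambda(t)\}\le Ce^{-\lambda(t)},
$$
where we used $xy\ge x+y-1$ for $x,y\ge1$. Enlarging $C$ covers $t<t_0$. ∎

## C Proofs of Theorem 3.3 and Proposition 3.1

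In both lower bounds, $\Theta$ is uniform. We fix a smooth function $\psi$ supported in $[-1,1]^d$ with $0\le\psi\le\psi(0)=1$.

### C.1 Proof of Theorem 3.3(i)

Suppose first that $\alpha+\gamma/2+d\gamma\kappa/4\le1$. Write $p:=2-2\alpha$ and $\nu:=\nu(\alpha_*)$.

*The space.* For $l\ge3$, let $s_l:=2^{-l}$ and $k_l:=2^{\lceil s_l^{-p}\rceil+4}$. Let $H^l$ be the Sylvester–Hadamard matrix of order $k_l$, with its constant first column replaced by zero. Its other columns have entries $\pm1$, sum to zero and are orthogonal.

Let $T:=\{\infty\}\cup\{(l,i):l\ge3,\ 1\le i\le k_l\}$, with $s(l,i):=s_l$ and $s(\infty):=0$. Distinct points $y,z\in T$ are at distance $\max\{s(y),s(z)\}$. Put $H((l,i),(l,j)):=H^l_{ij}$, and $H:=0$ on all other pairs.

The space $\mathbb M$ consists of three copies $T_-,T_0,T_+$ of $T$. Points of $T_-$ and $T_+$ are at distance one. For $w\in T_\pm$ and $y\in T_0$, set
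$$
\rho^2(w,y):=\frac13+\frac{s(y)^\beta}{128}-\frac{s(y)}4H(w,y)\in\Big[\frac14,\frac25\Big]. \tag{C.1}
$$
Within a copy, the right side is 1-Lipschitz in each argument, and hence so is its square root. All distances between different copies lie in $[1/2,1]$. These two facts give the triangle inequality.

The space is compact. A ball of radius $r\le1/2$ lies in one copy. It is covered by the $r/2$-balls around its center, around $\infty$, and around the points of the single level, if any, with $r/2\le s_l<r$. So Condition E holds.

*The laws.* Fix a level $l$, and write $s:=s_l$ and $k:=k_l$. Define
$$
\epsilon:=\frac{s^{\beta-1}}{16},\qquad\ell^2:=s^{\beta-1-\gamma\kappa},\qquad\omega(\theta):=\frac{s^\gamma+s^{\gamma\kappa}(1-\cos\theta_1)}8\in\Big[2\epsilon,\frac38\Big].
$$
Under the law indexed by $j\in\{2,\dots,k\}$, an independent fair coin places $Y$ in $T_-$ or $T_+$. Given $\Theta=\theta$, its label is $\infty$ with probability $1-\omega(\theta)$, and is $(l,i)$ with probability
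$$\{\omega(\theta)+\epsilon\psi(\theta/\ell)H^l_{ij}\}/k .$$
We check the remaining conditions with constants independent of $l$ and $j$.

*Conditions D and O.* Each atom at level $l$ has $Q$-mass of order $s^{\gamma\kappa}/k$ and $P$-mass of order $s^\gamma/k$. Its conditional probability and the first two derivatives in $\theta$ are $O(s^{\gamma\kappa}/k)$, because $\epsilon/\ell^2=s^{\gamma\kappa}/16$. The two atoms labelled $\infty$ have mass at least $1/4$ under both $P$ and $Q$. Conditions D and O follow.

*Condition G.* Orthogonality of the columns gives, for $y\in T_0$,
$$
M(y)=\frac13+\frac{s(y)^\beta}{128}-\frac{s^\beta}{64}\mathbf 1\{y=(l,j)\}.
$$
On $T_\pm$ we have $M\ge1/2$. Thus $m=(l,j)\in T_0$, and every other $y\in T_0$ satisfies $M(y)-M(m)=\{s(y)^\beta+s^\beta\}/128\ge\rho(y,m)^\beta/128$.

*Condition T.* Take $\phi=0$. For distinct $y,z\in T_0$, the last term of (C.1) matters only when $y$ or $z$ has level $l$, and then $\rho(y,z)\ge s$. It contributes at most $s\,\omega(0)\le s^{1+\gamma}$ to $P|\Delta_{y,z}|$. Hence $P|\Delta_{y,z}|\le2\rho(y,z)^{1+\gamma}$. If $y$ or $z$ lies outside $T_0$, then $\rho(y,m)+\rho(z,m)\ge1/2$, and the bound $|\Delta_{y,z}|\le2\rho(y,z)$ suffices.

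*Testing.* Compare each law with the one obtained by setting $\epsilon=0$. The Kullback–Leibler divergence is at most the chi-squared divergence, which is at most
$$C\ell^d\epsilon^2s^{-\gamma}\le Cs^{\nu-p}.$$
Moreover, $\log(k-1)\ge(s^{-p}+3)\log2$. By Fano's inequality (see Tsybakov, 2009), any guess of $j$ has average error probability at least
$$
1-\frac{Cns^{\nu-p}+\log2}{\log(k-1)}\ge\frac34-C'ns^\nu .
$$
Choose $l$ with $2c'\delta_n\le s<4c'\delta_n$, where $c'$ is so small that the right side is at least $1/2$. The targets are at mutual distance $s$, so (3.1) follows.

*The remaining case.* If $\alpha+\gamma/2+d\gamma\kappa/4>1$, use the construction with $(\alpha,\gamma,\kappa)$ replaced by $(1,0,1)$. This leaves $\delta_n$ unchanged and gives $k=32$. Conditions E and O for the replaced exponents imply those for the original ones. It remains to check Condition T for the original $\gamma$.

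Let $\chi(w)\in\mathbb R^{32}$ be the $i$th row of $H^l$ if $w$ has label $(l,i)$, and zero otherwise. Let $e(y)$ be the $i$th unit vector if $y$ has label $(l,i)$, and zero otherwise. Then $P\chi=\epsilon\,e(m)$. For $y,z\in T_0$, take
$$\phi:=(\chi-P\chi)/12,\qquad v_{y,z}:=-3s\{e(y)-e(z)\}.$$
We have $\|\phi\|\le1$ and $\|v_{y,z}\|\le5\rho(y,z)$. By (C.1), $R_{y,z}$ is $P$-almost surely a constant of absolute value at most $\rho(y,z)^\beta\le\rho(y,z)^{1+\gamma}$. For the other pairs, $v_{y,z}=0$ works as before. ∎

### C.2 Proof of Theorem 3.3(ii)

Let $\sigma:[-3L,3L]\to\mathbb M$ be a unit-speed shortest path with $L>0$. Suppose that $P$ is the law of $\sigma(U)$, where $U\in\{-L,L\}$ has mean $\mu$. Put $U':=2U-\mu$. The point $\sigma(U)$ is a midpoint of $\sigma(\mu)$ and $\sigma(U')$, so nonnegative curvature gives
$$
\rho^2(y,\sigma(U))\ge\tfrac12\rho^2(y,\sigma(\mu))+\tfrac12\rho^2(y,\sigma(U'))-(U-\mu)^2 .
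$$
As $U'$ takes two values, the triangle inequality gives $\mathbb E\rho^2(y,\sigma(U'))\ge\operatorname{Var}U'=4\operatorname{Var}U$. Also $M(\sigma(\mu))=\operatorname{Var}U$. Hence $m=\sigma(\mu)$ and $M(y)-M(m)\ge\rho^2(y,m)/2$.

Now take the two laws with $Y=\sigma(U)$ and
$$\mathbb E[U\mid\Theta=\theta]=\pm\tfrac12L\ell^2\psi(\theta/\ell),\qquad\ell:=c''n^{-1/(d+4)}.$$
They satisfy Conditions D, G and E, Condition O with $\kappa=1$, and Condition T by Theorem 3.1. Their targets are $L\ell^2$ apart. The Kullback–Leibler divergence between the two samples is at most $Cn\ell^{d+4}$. For small $c''$, Pinsker's inequality bounds the total variation distance by $1/3$. Le Cam's two-point argument then gives (3.1). ∎

### C.3 Proof of Proposition 3.1

Fix a small $\mathbf h$ and one of the two estimators. For $t\in(0,1]$, let $L_t$ be the product kernel of Im and Jeon (2026a) with bandwidth $t\mathbf h$, evaluated at $\mathbf X$. Let $\tilde W_t$ be the associated population weight, and let $\tilde m_t$ minimize $\mathbb E[\tilde W_t\rho^2(Y,\cdot)]$. By their Lemmas A.6 and B.6, all $\tilde m_t$ lie close to $m$, and $\tilde m_t\to m$ as $t\downarrow0$.

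The kernel profile is bounded and monotone, and $\mathbf X$ has a density. So $F(t):=\mathbb EL_t$ is continuous and nondecreasing, with $\mathbb E|L_t-L_{t'}|=|F(t)-F(t')|$.

The weight $\tilde W_t$ is $L_t$ times an affine function of $\Theta$. Its coefficients are smooth functions of the kernel moments of order at most two, which are nondegenerate by their Lemmas B.1 and B.3. For each $t_0>0$, there is therefore a constant $C$ such that
$$\mathbb E|\tilde W_t-\tilde W_{t'}|\le C|F(t)-F(t')|\qquad\text{for }t,t'\in[t_0,1].$$

Add the growth inequalities of their Condition M2 at $t$ and $t'$. With $C_\oplus$ the constant in that condition, this gives
$$
2C_\oplus\rho(\tilde m_t,\tilde m_{t'})^\beta\le\mathbb E\big[(\tilde W_t-\tilde W_{t'})\Delta_{\tilde m_{t'},\tilde m_t}(Y)\big]\le2C\rho(\tilde m_t,\tilde m_{t'})\,|F(t)-F(t')| .
$$
Split $[t_0,1]$ into $k$ intervals over which $F$ has equal increments. The triangle inequality yields $\rho(\tilde m_{t_0},\tilde m_1)\le C'k^{1-1/(\beta-1)}$. This tends to zero as $k\to\infty$, because $\beta<2$. Thus $\tilde m_1=\tilde m_{t_0}$, and letting $t_0\downarrow0$ gives $\tilde m_1=m$. ∎
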